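# Sharp Regret Bounds for Readout Model Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

Readout model switching scores a representation by the codelength of a mixture over sequences of online-trained readout models. The regret bound of Li, Bornschein and Hutter (2023) charges this code for the worst readout model and for the full cost of the comparator's switches. For fixed share with switching rate of order $t^{-b}$, $b\ge1$, we prove that only the best readout model is charged, however the comparator is chosen in hindsight. We also find the threshold fraction of the switching cost that has to be paid. It is $\min\{1,1/(2b\gamma)\}$, where $\gamma$ is the exponent of the central condition. If the best model is unique and $2b\gamma>1$, we obtain the exact coefficient of $\log N$ in the regret against $s$ switches. If $2b\gamma<1$, this regret is negative and equals $-N^{1-2b\gamma+o(1)}$. Under moment conditions, the results cover exponential families and softmax probes trained by stochastic gradient descent. Finally, we show that the earlier bound can fail by a power of $N$ when the switching strategy is arbitrary.

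## 1 Introduction

A representation is usually judged by training a readout model on top of it, and the verdict depends on which readout is used. Li, Bornschein and Hutter (2023) address this by training $K$ readouts online and mixing over all sequences $\xi$ of readouts with a prior $p(\xi)$. Their main theorem concerns i.i.d. data from a distribution $P$ and exponential families $M_k$ with sufficient statistics $T_k$ and $\mu_k^*=\mathbb E_PT_k$. It bounds the expected regret against the best sequence $\xi^*$, with parameters fitted on all $N$ examples, by

$$
-\mathbb E\log p(\xi^*)+\tfrac12\max_k c_k\,\log N+O(1),\qquad 
c_k=\mathrm{Tr}\big(\mathrm{Cov}_{M_{\mu_k^*}}^{-1}[T_k]\,\mathrm{Cov}_P[T_k]\big).\tag{1}
$$

One large and useless readout is enough to dominate the second term. The first term is a worst-case coding cost that makes no use of the i.i.d. assumption. Moreover, the argument given for (1) evaluates expectations as if $\xi^*$ were independent of the data.

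In this paper, we allow $\xi^*$ to be any function of the data and improve both terms. We make four contributions:

1. For fixed share, we replace the maximum in (1) by a minimum over the models that fit $P$ best, and we find the sharp threshold for the multiplier of the switching cost (Theorem 1).
2. We give matching upper and lower bounds against comparators with $s$ switches. They reveal a transition from logarithmic to polynomially negative regret (Theorem 2).
3. We show that some restriction on the switching strategy is necessary for (1) (Proposition 3).
4. We extend the analysis to conditional readouts trained by stochastic gradient descent, or SGD (Proposition 4).

## 2 Background

**Plug-in Codes.** Grünwald and de Rooij (2005) showed that the smoothed maximum likelihood (ML) plug-in code of a one-parameter exponential family has redundancy $\frac12c_k\log N+O(1)$ under misspecification. Hao and Grünwald (2024) treat multivariate families. Grünwald and Kotłowski (2010) recover the well-specified constant by predicting slightly outside the model. These results concern one model, and enter our bounds through the quantity $\Lambda_k$ below.

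**Switching Strategies.** Fixed share is due to Herbster and Warmuth (1998). Koolen and de Rooij (2013) analyse decreasing switching rates and many other priors. Their basic inequality bounds the regret against the experts' own online predictions by $-\log p(\xi)$ on every data sequence. Van Erven, Grünwald and de Rooij (2012) study the risk and consistency of the switch distribution. The exponent $\gamma$ below comes from the central condition of van Erven et al. (2015). That a mixture can compress better than its best misspecified component is the hypercompression phenomenon of Grünwald and van Ommen (2017). To our knowledge, the exact size of these effects for fixed share over learning experts has not been determined.

**Random Walks and Disordered Chains.** The largest segment sum of a random walk with negative drift was studied by Iglehart (1972) and Karlin and Dembo (1992). With two fixed experts and a constant rate $\alpha$, the fixed share likelihood is the partition function of a random field Ising chain. Its excess free energy has order $\alpha^{2\gamma}$ for $0<\gamma<1$, as predicted by Derrida and Hilhorst (1983) and proved under regularity conditions by Genovese, Giacomin and Greenblatt (2017). For centred disorder the order is $1/\log(1/\alpha)$ (Giacomin and Greenblatt, 2022; Collin, 2024). These works suggest the exponents in Theorem 2(c). Our proofs do not invoke them, since we have $K$ states, a varying rate, and fields that depend on the past through the estimators. We do borrow one idea that appears in Collin (2024): absorbing a perturbation into the cost of a switch.

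## 3 The Regret of Readout Model Switching

Let $z_1,z_2,\dots$ be i.i.d. from $P$, and let $K\ge2$. Write $M_{k,n}(z)$ for the prediction of readout $k$ after training on $z_1,\dots,z_n$. If $z=(x,y)$, this may be a conditional density of $y$ given the features of $x$. A *comparator* $\xi^*$ is any measurable function of $z_1,\dots,z_N$ with values in $\{1,\dots,K\}^N$. The regret is that of Li et al.:

$$
R(N;\xi^*)=\mathbb E\Big[\sum_{t=1}^N\log M_{\xi_t^*,N}(z_t)-\log\sum_\xi p(\xi)\prod_{t=1}^NM_{\xi_t,t-1}(z_t)\Big].
$$

**Readout Models.** Some regularity is unavoidable, because the unmodified ML code has infinite expected loss already for the Bernoulli family. Throughout, we assume that readout $k$ converges at the parametric rate to a predictor $q_k$.

**Assumption A.** For all $j,k$ we have $\log(q_k/q_j)\in L^3(P)$. For all $k$ and $n\ge0$,

$$
\Big|\log\frac{M_{k,n}(z)}{q_k(z)}-\langle u_{k,n},g_k(z)\rangle\Big|\le v_{k,n}\,G(z).
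$$

Here $g_k\in L^6(P)$ is a centred finite-dimensional vector and $G\in L^3(P)$. The variables $u_{k,n},v_{k,n}$ are functions of $z_1,\dots,z_n$, with $\|u_{k,n}\|_6=O((n+1)^{-1/2})$ and $\|v_{k,n}\|_3=O((n+1)^{-1})$.

The redundancy of readout $k$ on its own is

$$
\Lambda_k(N)=\sum_{t=1}^N\mathbb E\log\frac{q_k(z_t)}{M_{k,t-1}(z_t)}=O(\log N).
$$

For the exponential families of Section 4, Assumption A holds with $q_k=M_{\mu_k^*}$, and $\Lambda_k(N)=\frac12c_k\log N+O(1)$.

**Fixed Share.** Unless stated otherwise, $p$ is the fixed share prior. The first model is uniform, and at time $t\ge2$ the model is redrawn uniformly with probability $\alpha_t\in(0,1]$. We take $\alpha_t$ nonincreasing with $\alpha_t\asymp t^{-b}$ and $b\ge1$. Then

$$
-\log p(\xi)=B_N+J(\xi),\qquad J(\xi)=\sum_{t:\,\xi_t\ne\xi_{t-1}}J_t,\qquad J_t=\log(K/\alpha_t-K+1),
$$

where $B_N$ is the cost of a constant sequence. The costs $J_t=b\log t+O(1)$ are nonnegative and nondecreasing. The schedule $\alpha_t=\min\{1,(m-1)/t\}$ of Li et al. has $b=1$ and $B_N=(m-1)(1-1/K)\log N+O(1)$. If $b>1$, then $B_N=O(1)$.

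**The Central Exponent.** Let $\mathcal K^*$ be the set of *best* models, those $j$ with $\mathbb E\log(q_k/q_j)\le0$ for all $k$. We call the other models *inferior*. Define

$$
\gamma_j=\sup\{\lambda\ge0:\ \mathbb E(q_k/q_j)^\lambda\le1\text{ for all }k\},\qquad\gamma=\max_j\gamma_j\in[0,\infty].
$$

We identify predictors that agree $P$-almost surely. By Jensen's inequality, $\gamma_j=0$ whenever some $q_k\neq q_j$ has $\mathbb E\log(q_k/q_j)\ge0$. Hence $\gamma_j=0$ for inferior models and $\gamma_j=\gamma$ for best models. If $\gamma>0$, all best models have the same $q_j$.

*Cramér's condition* holds if $0<\gamma<\infty$ and some $Y=\log(q_k/q_j)$ with $j\in\mathcal K^*$ satisfies $\mathbb Ee^{\gamma Y}=1$ and $0<\mathbb E[Ye^{\gamma Y}]<\infty$. We use it only to refine error terms.

**Regret Bound.** Our main result holds for every comparator, and so for every reading of "the best sequence".

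**Theorem 1.** *Let $\beta=1$, or let $\beta>1/(2b\gamma)$. Then, uniformly over comparators,*

$$
R(N;\xi^*)\le B_N+\beta\,\mathbb EJ(\xi^*)+\min_{k\in\mathcal K^*}\Lambda_k(N)+O(1).\tag{2}
$$

*Moreover:*

*(a) If $|\mathcal K^*|=1$ and $2b\gamma>1$, the comparator that always uses the best model attains (2) up to $O(1)$.*

*(b) If $0<\gamma<\infty$ and $0<\beta<\min\{1,1/(2b\gamma)\}$, some comparator violates (2) by a positive power of $N$.*

*(c) If $2b\gamma<1$, then $\sup_{\xi^*}\{R(N;\xi^*)+\mathbb E\log p(\xi^*)\}=-N^{1-2b\gamma+o(1)}$.*

Appendix A.1 contains the proof. For exponential families, the case $\beta=1$ reads

$$
R(N;\xi^*)\le-\mathbb E\log p(\xi^*)+\tfrac12\min_{k\in\mathcal K^*}c_k\,\log N+O(1),
$$

with no condition on $\gamma$. The learning cost of every other readout disappears from (1), even if the comparator uses that readout. If some $q_k$ is the true distribution, then $\gamma\ge1$, and any $\beta>1/2$ suffices.

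**Exact Regret.** Let $R_s(N)$ be the regret against the best sequence in hindsight with at most $s$ switches, for fixed $s\geq0$.

**Theorem 2.**

*(a) If $\gamma>0$, then for every prior $p$, fixed share or not,*

$$
R_s(N)\le\min_{k\in\mathcal K^*}\{-\log p(k,\dots,k)+\Lambda_k(N)\}+\frac{\lfloor s/2\rfloor}{\gamma}\log N+o(\log N).
$$

*(b) For fixed share with $2b\gamma>1$ and $\mathcal K^*=\{k\}$,*

$$
R_s(N)=B_N+\Lambda_k(N)+\frac{\lfloor s/2\rfloor}{\gamma}\log N+o(\log N).
$$

*In (a) and (b), the remainder is $O(1)$ if $s$ is even and Cramér's condition holds.*

*(c) For fixed share with $2b\gamma<1$, we have $R_s(N)=-N^{1-2b\gamma+o(1)}$. Under Cramér's condition, $R_s(N)=-\Theta(N^{1-2b\gamma})$. If two best models have different $q_k$, then $R_s(N)=-\Theta(N/\log N)$.*

The proof is also in Appendix A.1. The intuition for the threshold is that leaving the best model at time $t$ and returning costs about $2b\log t$ nats. An inferior model recovers this amount with probability about $t^{-2b\gamma}$. These probabilities are summable exactly when $2b\gamma>1$.

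Li et al. also quote the estimate $m\log K+(m-1)\log\frac N{m-1}$ for $-\log p(\xi^*)$. For their schedule this leaves out the growth of $B_N$, which part (b) shows is really paid.

**Other Switching Strategies.** The bound (1) is stated for arbitrary priors, whereas Theorem 1 is not. Some restriction is necessary.

**Proposition 3.** *There are four Gaussian location families of dimension at most one, a distribution $P$, a Markov prior $p$ and $c>0$ with the following property. With ML estimators, and with $\xi^*$ the best-fitting sequence in the support of $p$,*

$$
R(N;\xi^*)\ge-\mathbb E\log p(\xi^*)+cN^{1/8}\quad\text{for infinitely many }N.
$$

The construction is in Appendix A.2.

## 4 Examples

**Estimators.** The following verification of Assumption A is routine and is given in Appendix A.3. The formula for $\Lambda_k$ is the known one from Section 2.

**Proposition 4.** *Let $M_k$ be a regular minimal exponential family with mean parameter space $\mathcal M\ni\mu_k^*$ and natural parameter $\eta(\mu)$. Let $\bar T_n$ be the sample mean of $T_k$. In each of the following cases, the expansion in Assumption A holds with $q_k=M_{\mu_k^*}$, and $\Lambda_k(N)=\frac12c_k\log N+O(1)$.*

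*(i) $T_k\in L^6(P)$, and the estimator stays in a compact neighbourhood of $\mu_k^*$ in $\mathcal M$ and equals $\bar T_n$ whenever $\bar T_n$ lies there. For Gaussian location families, $\bar T_n$ itself may be used.*

*(ii) The estimator is $(n_0\mu_0+n\bar T_n)/(n_0+n)$ with $n_0>0$ and $\mu_0\in\mathcal M$. The statistic $T_k$ takes values in $\overline{\mathcal M}$ and has all moments, and $|\eta(\mu)|$ is bounded by a polynomial in $|\mu|$ and $1/\mathrm{dist}(\mu,\partial\mathcal M)$.*

*The expansion also holds in the following conditional setting, with $q_k=M_k(\cdot\,;\theta^*)$.*

*(iii) The loss $-\log M_k(y|x;\theta)$ has uniformly bounded gradient and Hessian on a compact convex parameter set. Its expectation is $h$-strongly convex with an interior minimizer $\theta^*$. Training is by projected online SGD with step size $a/n$, where $ah\ge1$.*

Case (iii) includes a softmax probe with one logit fixed at zero, on bounded features with nonsingular second moment, provided the minimizer is interior.

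**Well-Specified Readouts.** Suppose $P$ belongs to a $d$-dimensional family $M_1$ as in (i) or (ii). Suppose the $q_k$ have a common support and are not all equal. Then $\gamma=1$ and $c_1=d$. For any $b>1$, Theorem 2(a) gives

$$
R_s(N)\le\big(d/2+\lfloor s/2\rfloor+o(1)\big)\log N .
$$

By Lemmas 5 and 9 below, any sequential code $Q$ has regret $\mathrm{KL}(P^N\|Q)+(\lfloor s/2\rfloor+o(1))\log N$ against the same comparator. Rissanen (1986) proved that $\liminf \mathrm{KL}(P^N\|Q)/\log N\ge d/2$ for Lebesgue-almost every parameter of $M_1$. So no sequential code improves this coefficient, except on a null set of parameters.

**The Three Regimes.** Let $P=\mathcal N(0,I_{d+1})$, and take two Gaussian readouts with identity covariance. The first learns the mean of coordinate 1, fixes the last mean at $a\in[-1,1)$, and fixes the others at $0$. The second learns the first $d$ means and fixes the last at $1$. Then $c_1=1$, $c_2=d$ and $\gamma=(1+a)/(1-a)$.

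Use the schedule of Li et al. with $m=3$, and let $s=2$. Charging each switch $\log N$, (1) gives $(3+d/2)\log N+O(1)$. Theorem 2 gives the true values:

| Range of $a$ | $R_2(N)$ |
|---|---|
| $-1/3<a<1$ | $\big(\frac32+\frac{1-a}{1+a}\big)\log N+O(1)$ |
| $-1<a<-1/3$ | $-\Theta\big(N^{-(1+3a)/(1-a)}\big)$ |
| $a=-1$ | $-\Theta(N/\log N)$ |

## 5 Conclusions & Future Work

Fixed share pays the learning cost of a best readout model only. When $2b\gamma>1$, it also pays only a fraction of the comparator's switching cost. When $2b\gamma<1$, the switching code is shorter than that of every single readout by a power of $N$. This matters when interpreting the score, since the gain comes from chance stretches of data that favour one model over another.

Two questions remain open. We have not determined the exact coefficient of $\log N$ in $R_s(N)$ when $2b\gamma=1$, or when $2b\gamma>1$ and several models are best, although our upper bounds cover both cases. Also, Assumption A is not known to hold for multilayer readouts.

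## References

- Collin, O. (2024). On the large interaction asymptotics of the free energy density of the Ising chain with disordered centered external field. arXiv:2403.19626.
- Derrida, B. and Hilhorst, H. (1983). Singular behaviour of certain infinite products of random 2×2 matrices. *J. Phys. A* 16.
- van Erven, T., Grünwald, P. and de Rooij, S. (2012). Catching up faster by switching sooner. *J. R. Stat. Soc. B* 74.
- van Erven, T., Grünwald, P., Mehta, N., Reid, M. and Williamson, R. (2015). Fast rates in statistical and online learning. *JMLR* 16.
- Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley.
- Genovese, G., Giacomin, G. and Greenblatt, R. (2017). Singular behavior of the leading Lyapunov exponent of a product of random 2×2 matrices. *Comm. Math. Phys.* 351.
- Giacomin, G. and Greenblatt, R. (2022). Lyapunov exponent for products of random Ising transfer matrices: the balanced disorder case. *ALEA* 19.
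- Grünwald, P. and Kotłowski, W. (2010). Prequential plug-in codes that achieve optimal redundancy rates even if the model is wrong. arXiv:1002.0757.
- Grünwald, P. and van Ommen, T. (2017). Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Analysis* 12.
- Grünwald, P. and de Rooij, S. (2005). Asymptotic log-loss of prequential maximum likelihood codes. *COLT*.
- Hao, Y. and Grünwald, P. (2024). E-values for exponential families: the general case. arXiv:2409.11134.
- Herbster, M. and Warmuth, M. (1998). Tracking the best expert. *Machine Learning* 32.
- Iglehart, D. (1972). Extreme values in the GI/G/1 queue. *Ann. Math. Statist.* 43.
- Karlin, S. and Dembo, A. (1992). Limit distributions of maximal segmental score among Markov-dependent partial sums. *Adv. Appl. Probab.* 24.
- Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131.
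- Koolen, W. and de Rooij, S. (2013). Universal codes from switching strategies. *IEEE Trans. Inf. Theory* 59.
- Lépingle, D. (1976). La variation d'ordre p des semi-martingales. *Z. Wahrsch. Verw. Gebiete* 36.
- Li, Y., Bornschein, J. and Hutter, M. (2023). Evaluating representations with readout model switching. *ICLR*. arXiv:2302.09579.
- Page, E. (1954). Continuous inspection schemes. *Biometrika* 41.
- Rissanen, J. (1986). Stochastic complexity and modeling. *Ann. Statist.* 14.

## A Appendix

### A.1 Proof of the Regret Bounds

Constants $C,c>0$ may depend on $P$, the readouts, the schedule and fixed parameters such as $\beta$ and $s$. They never depend on $N$, $t$, $\varepsilon$ or the comparator. Relabel so that model 1 is an arbitrary member of $\mathcal K^*$.

We call $\xi\in\{1,\dots,K\}^N$ a *path* and write $S(\xi)$ for its number of switches. A *run* is a maximal interval on which it is constant. For an array $(A_{k,t})$, put $A(\xi)=\sum_tA_{\xi_t,t}$. Define

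$$
Y_{k,t}=\log\frac{q_k(z_t)}{q_1(z_t)},\qquad
\delta_{k,t}=\log\frac{M_{k,N}(z_t)}{q_k(z_t)},\qquad
\Delta_{k,t}=\log\frac{M_{k,t-1}(z_t)}{M_{1,t-1}(z_t)}-Y_{k,t}.
$$

Then $Y_{1,t}=\Delta_{1,t}=0$ and $\mathbb EY_{k,t}\le0$. Factoring the constant path out of the mixture gives

$$
R(N;\xi^*)=B_N+\Lambda_1(N)+\mathbb E(Y+\delta)(\xi^*)-\Gamma_N,\qquad
\Gamma_N=\mathbb E\log\sum_\xi e^{(Y+\Delta-J)(\xi)}\ge0.\tag{3}
$$

We first control the estimation errors $\delta$ and $\Delta$ on all paths at once. For a martingale $X_0=0,\dots,X_n$ in $\mathbb R^d$, the 3-variation $V$ is the supremum of $(\sum_i|X_{t_i}-X_{t_{i-1}}|^3)^{1/3}$ over increasing sequences $(t_i)$. Lépingle (1976) proved that $\|V\|_q\le C_{q,d}\|X_n\|_q$ for $1<q<\infty$. With the inequalities of Burkholder and Minkowski, this gives

$$
\|V\|_q\le C_{q,d}\Big(\sum_t\|X_t-X_{t-1}\|_q^2\Big)^{1/2}\qquad(2\le q<\infty).\tag{4}
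$$

We combine it with the elementary inequality

$$
x\le h+x^3/h^2\qquad(x\ge0,\ h>0).\tag{5}
$$

**Lemma 5.** *For $\varepsilon\in(0,1]$ and $N\ge2$, there are variables $W_1,W_2,W_3\geq0$ with $\mathbb EW_1\le C\varepsilon^{-2}$, $\mathbb EW_2\le C\varepsilon^{-2}\log N$ and $\mathbb EW_3\le C$ such that:*

*(a) For every family of disjoint intervals $I\subset[1,N]$ with labels $k(I)$,*

$$
\sum_I\Big|\sum_{t\in I}\delta_{k(I),t}\Big|\le W_1+\varepsilon\sum_I(\max I/N)^{1/2}.
$$

*In particular, $|\delta(\xi)|\le W_1+1+\varepsilon S(\xi)$ for every path.*

*(b) $|\Delta(\xi)|\le W_2+\varepsilon S(\xi)$ for every path.*

*(c) $\sum_{t\le N}\big(\max_k(|\delta_{k,t}|+|\Delta_{k,t}|)-t^{-1/5}\big)_+\le W_3$.*

*Proof.* (a) By Assumption A, $\delta_{k,t}$ equals $\langle u_{k,N},g_k(z_t)\rangle$ plus a remainder. The absolute remainders sum to at most $\sum_kv_{k,N}\sum_tG(z_t)$, which has bounded mean by Hölder's inequality.

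Let $V_{k,n}$ be the 3-variation of the partial sums of $g_k(z_t)$ up to time $\lfloor n\rfloor$. By (4), $\|V_{k,n}\|_6\le C\sqrt n$. Apply (5) to the linear part on each $I$, with $h=\varepsilon(\max I/N)^{1/2}$. The cubic terms of the intervals with $\max I\in(2^{-j-1}N,2^{-j}N]$ sum to at most

$$
\varepsilon^{-2}2^{j+1}\sum_k|u_{k,N}|^3V_{k,2^{-j}N}^3 .
$$

By Cauchy–Schwarz this has mean at most $C\varepsilon^{-2}2^{-j/2}$. Sum over $j\ge0$.

(b) The variable $\Delta_{k,t}$ is the martingale difference $\langle u_{k,t-1},g_k(z_t)\rangle-\langle u_{1,t-1},g_1(z_t)\rangle$ plus a remainder. Their $L^3$ norms are $O(t^{-1/2})$ and $O(t^{-1})$, because $z_t$ is independent of the past. The remainders contribute $O(\log N)$ in mean.

On each block $[2^j,2^{j+1})$, (4) shows that the 3-variation of each of the $K$ martingales has bounded third moment. Cutting the runs of $\xi$ at the block boundaries gives at most $S(\xi)+1+\log_2N$ intervals. Apply (5) to each with $h=\varepsilon$.

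(c) The remainders of $\delta$ were bounded in (a). Without them, the maximum has third moment $O(t^{-3/2})$. By (5), the $t$-th term then has mean $O(t^{-3/2+2/5})$, which is summable. ∎

Next we bound the contribution of inferior models when $\gamma>0$. A path is *reduced* if it uses no best model other than 1. Replacing every best model in $\xi$ by 1 gives a reduced path $\bar\xi$. It satisfies $Y(\bar\xi)=Y(\xi)$, and its switch times are among those of $\xi$.

An *excursion* $\omega$ of a reduced path is a maximal interval of inferior labels, together with those labels. We write $t(\omega)$ for its first time, and identify $\omega$ with the path that equals 1 elsewhere. Put

$$
\pi(\xi)=S(\xi)+\sum_{t:\,\xi_t\notin\mathcal K^*}t^{-1/10}.
$$

On reduced paths, $Y$, $J$ and $\pi$ are additive over excursions. The following estimate is in the spirit of the tail bounds of Kesten (1973).

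**Lemma 6.** *Fix $\beta>0$, $D\ge0$, $0<\lambda\le\gamma$ and $\lambda<\kappa<\infty$. Let $F=Y-\beta J+D\pi$. Let $A_t$ be the sum of $e^{\kappa F(\omega)}$ over all possible excursions with $t(\omega)=t$. For some $\rho<1$,*

$$
\mathbb E\log(1+A_t)\le C\big(t^{-2b\beta\lambda}+\rho^{N-t}\big).\tag{6}
$$

*Consequently,*

$$
\mathbb E\log\sum_{\xi\text{ reduced}}e^{\kappa F(\xi)}\le C\sum_{t\le N}t^{-2b\beta\lambda},\qquad
\mathbb E\max_\xi(Y-\beta J+DS)(\xi)\le C\sum_{t\le N}t^{-2b\beta\lambda}.\tag{7}
$$

*Proof.* If no model is inferior, then $A_t=0$ and (6) is trivial. Otherwise let $j,k$ range over inferior models, and put $\varphi(\nu)=\max_k\mathbb Ee^{\nu Y_{k,1}}$. This function is convex, and $\varphi(\lambda)\le1$ by Fatou's lemma. Since $\mathbb EY_{k,1}<0$, Jensen's inequality gives $\varphi(\nu)<1$ for $0<\nu<\lambda$. Hence $\varphi(\lambda-h)\le1-ch$ for $0\le h\le\lambda/2$.

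Fix $t$. Define $w_{k,t}=e^{\kappa(Y_{k,t}+Dt^{-1/10})}$ and, for $n>t$,

$$
w_{k,n}=e^{\kappa(Y_{k,n}+Dn^{-1/10})}\Big(w_{k,n-1}+e^{\kappa(D-\beta J_n)}\sum_{j\ne k}w_{j,n-1}\Big).
$$

Then $w_n=\sum_kw_{k,n}$ is the total weight of the excursions on $[t,n]$, without the factors for entry and exit.

For $\nu\in[\lambda/2,\lambda]$, let $X_n=\sum_kw_{k,n}^{\nu/\kappa}$. As $\nu/\kappa<1$, we have $w_n^{\nu/\kappa}\le X_n\le Kw_n^{\nu/\kappa}$. With $\mathcal F_n=\sigma(z_1,\dots,z_n)$, subadditivity of the power gives

$$
\mathbb E[X_n\mid\mathcal F_{n-1}]\le\varphi(\nu)(1+Cn^{-c})X_{n-1},\qquad\mathbb EX_t\le C,\tag{8}
$$

uniformly in $\nu$. Taking $\nu=\lambda/2$ and $r=\lambda/(2\kappa)$, we obtain for some $\rho<1$

$$
\mathbb E[w_{n+i}^r\mid\mathcal F_n]\le C\rho^iw_n^r,\qquad\mathbb Ew_n^r\le C\rho^{n-t}.\tag{9}
$$

Since $A_t\le C\sum_nw_n$ and $\log(1+x)\le Cx^r$, this proves (6) for $t$ below any fixed threshold.

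For large $t$, take $\nu=\lambda-1/\log t$. By (8), $(X_n)_{n\ge t}$ is then a supermartingale. Its maximal inequality gives $\Pr(\sup_nw_n\ge e^\ell)\le Ce^{-\ell\nu/\kappa}$ for every $\ell\in\mathbb Z$. After a first visit of $w_n$ to $[e^\ell,e^{\ell+1})$, the expected number of further visits is bounded, by (9) and Markov's inequality. So the expected total number of visits is at most $Ce^{-\ell\nu/\kappa}$.

An excursion ending before $N$ has combined entry and exit factor at most $\zeta=e^{2\kappa(D-\beta J_t)}$. Therefore

$$
\log(1+A_t)\le\sum_n\log(1+\zeta w_n)+Cw_N^r .
$$

The last term has mean at most $C\rho^{N-t}$. Because $\nu/\kappa$ stays in a compact subset of $(0,1)$, the sum has mean at most

$$
C\sum_{\ell\in\mathbb Z}e^{-\ell\nu/\kappa}\log(1+\zeta e^{\ell+1})\le C\zeta^{\nu/\kappa}\le Ct^{-2b\beta\nu}\le Ct^{-2b\beta\lambda}.
$$

This proves (6).

A reduced path is determined by its excursions, and at most one starts at each time. Thus $\sum_{\text{reduced}}e^{\kappa F}\le\prod_t(1+A_t)$, which gives the first bound in (7). The second follows from it, because

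$$
(Y-\beta J+DS)(\xi)\le F(\bar\xi)+\sum_{t\geq2}(D-\beta J_t)_+
$$

and the last sum is finite. ∎

For lower bounds we need stretches of data on which one model beats another. Both parts of the next lemma are classical, and we include proofs for the forms we use.

**Lemma 7.** *(a) Let $j$ be any model and $\gamma_j<\lambda<\infty$. There are $k$, $L$ and $C$ such that, for all large $x$, some $n\le Cx$ satisfies*

$$
\Pr\Big(\sum_{t\le n}(Y_{k,t}-Y_{j,t})\ge x,\ \ \max_i\max_{t\le n}|Y_{i,t}|\le L\Big)\ge e^{-\lambda x}.
$$

*(b) Let $k$ be as in Cramér's condition and $x\ge1$. With probability at least $1-Ce^{\gamma x}/n$, some subinterval of $[1,n]$ has $Y_k$-sum at least $x$.*

*Proof.* (a) Choose $\nu\in(\gamma_j,\lambda)$ and $k$ such that $U=Y_{k,1}-Y_{j,1}$ has $\mathbb Ee^{\nu U}>1$. For large $L$, the function $\psi(y)=\mathbb E[e^{yU};\max_i|Y_{i,1}|\le L]$ satisfies $\psi(0)\le1<\psi(\nu)$. By convexity, $\psi'(\nu)>0$. So $U$ has a positive mean $\mu$ under the truncated law $Q$ tilted by $e^{\nu U}/\psi(\nu)$.

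Choose $h>0$ with $\nu(1+2h)<\lambda$, and let $n=\lceil(1+h)x/\mu\rceil$. Under $Q^n$, the sum lies in $[x,(1+2h)x]$ with probability tending to one. For large $x$, the probability in the statement is therefore at least $\frac12\psi(\nu)^ne^{-\nu(1+2h)x}\ge e^{-\lambda x}$.

(b) As in Page (1954), restart the walk of $Y_k$ whenever it is at most $0$, and stop when it reaches $x$. We use standard facts on ladder variables and renewal theory (Feller, 1971, Chapters XI–XII). The drift is negative, so the mean length of a cycle is bounded uniformly in $x$.

Under the law tilted by $e^{\gamma Y_k}$, the drift is positive and finite. The tilted walk therefore stays positive forever with positive probability, and its overshoots over $x$ are tight. Changing measure back, a cycle reaches $x$ with probability at least $ce^{-\gamma x}$. By Wald's identity, the stopping time has mean at most $Ce^{\gamma x}$. Apply Markov's inequality. ∎

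**Lemma 8.** *(a) If $|\mathcal K^*|=1$ and $2b\gamma>1$, then $\Gamma_N=O(1)$.*

*(b) If $2b\gamma\ge1$, then $\Gamma_N=O(\log N)$. If $2b\gamma<1$, then $\Gamma_N=O(N^{1-2b\gamma})$. In all cases $\Gamma_N=O(N/\log N)$.*

*(c) If $\beta>0$ and $2b\beta\gamma<1$, then $\mathbb E\max_\xi(Y-\beta J-S)(\xi)\ge N^{1-2b\beta\gamma-o(1)}$.*

*(d) Let $2b\gamma<1$. Then $\Gamma_N\ge N^{1-2b\gamma-o(1)}$. For large $N$, we have $\Gamma_N\ge cN^{1-2b\gamma}$ under Cramér's condition, and $\Gamma_N\ge cN/\log N$ if two best models have different $q_k$.*

*Proof.* Use Lemma 5 with $\varepsilon=1$ throughout.

(a) Every path is reduced, and $\Delta(\xi)\le\pi(\xi)+W_3$ because $\Delta_{1,t}=0$. Apply (7) with $\kappa=\beta=D=1$ and $1/(2b)<\lambda<\min\{1,\gamma\}$.

(b) By Lemma 5(b), it suffices to bound $\mathbb E\log\sum_\xi e^{(Y-J+S)(\xi)}$.

Suppose $\gamma>0$. A path with a given reduction $\bar\xi$ is specified by an initial label for each run of 1's and by its additional switches. These paths have total weight at most

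$$
e^{(Y-J+S)(\bar\xi)}K^{S(\bar\xi)+1}\prod_{t=2}^N(1+Ke^{1-J_t}).
$$

The product is at most $N^C$ since $b\ge1$. Now (7) with $\kappa=\beta=1$, $D=1+\log K$ and $\lambda=\min\{\gamma,1/(2b)\}$ gives the first two claims for $\gamma>0$.

For the third claim, which also covers $\gamma=0$, let $h=\frac12\log N$. Cut $[1,N]$ into windows of length $\lceil h^2\rceil$. Centring $Y$ can only increase $Y(\xi)$. By (4), the 3-variation of each centred walk on a window has third moment $O(h^3)$. Cut the runs at the window boundaries and apply (5). This gives $Y(\xi)\le hS(\xi)+W$ for all $\xi$, with $\mathbb EW\le CN/h$. Finally,

$$
\log\sum_\xi e^{(h+1)S(\xi)-J(\xi)}\le\log K+K\sum_{t=2}^Ne^{h+1-J_t}=O(\sqrt N\log N).
$$

(c) Cut $[1,N]$ into disjoint windows. Call a window successful if some $Y_k$ sums to at least $x$ on a subinterval. Follow that model on one such interval per successful window, and follow model 1 elsewhere. The value of $Y-\beta J-S$ is then at least $x-2\beta J_N-2$ per successful window.

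Take $x=2\beta J_N+3$ and any $\lambda>\gamma$. Lemma 7(a) with $j=1$ provides at least $cN/\log N$ windows, each successful with probability at least $cN^{-2b\beta\lambda}$. Let $\lambda\downarrow\gamma$.

(d) By Lemma 5(b), $\Gamma_N\ge\mathbb E\max_\xi(Y-J-S)(\xi)-C\log N$. The first claim follows from (c).

Under Cramér's condition, repeat the construction with $\beta=1$ and windows of length $\lceil2Ce^{\gamma x}\rceil=O(N^{2b\gamma})$. By Lemma 7(b), each succeeds with probability at least $1/2$.

If two best models differ, some $Y_k$ is centred with finite positive variance. Take windows of length $\lceil J_N^2\rceil$ and $x=3J_N+2$. By the central limit theorem each succeeds with probability at least $c$, and it then contributes at least $J_N$. ∎

**Lemma 9.** *Let $H_s(N)=\mathbb E\max_{S(\xi)\le s}Y(\xi)$ and $r=\lfloor s/2\rfloor$. Then $0\le H_s(N)\le C\sqrt N$. If $\gamma>0$, then $H_s(N)=(r/\gamma)\log N+o(\log N)$. The remainder is $O(1)$ if $s$ is even and Cramér's condition holds.*

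*Proof.* The constant path shows that the maximum is nonnegative. Also, $Y(\xi)$ is at most $s+1$ times the largest 3-variation of the centred walks, so (4) gives $H_s(N)\le C\sqrt N$. If $\gamma=\infty$, then every $Y_{k,t}\le0$ and $H_s(N)=0$. From now on let $0<\gamma<\infty$.

*Upper bound.* It suffices to consider reduced paths. Let $\Xi_i$ consist of those with at most $s$ switches and at most $i+1$ runs of 1's. Every reduced path with at most $s$ switches lies in $\Xi_r$.

Fix $0<\lambda<\gamma$, so that $\varphi(\lambda)<1$. There are boundedly many sequences of run labels. Summing over the length of an inferior run gives a convergent geometric series. The lengths of the runs of 1's can then be chosen in at most $N^i$ ways. Hence

$$
\mathbb E\sum_{\xi\in\Xi_i}e^{\lambda Y(\xi)}\le CN^i.\tag{10}
$$

By Jensen's inequality, $H_s(N)\le(r/\lambda)\log N+C$. This settles $r=0$, and letting $\lambda\uparrow\gamma$ gives the general upper bound.

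Now let $s=2r\ge2$ and $\ell=(r/\gamma)\log N$. A path in $\Xi_r\setminus\Xi_{r-1}$ has exactly $r$ inferior runs. Its value is at most $rU$, where $U\ge0$ is the largest sum of any $Y_k$ over a subinterval of $[1,N]$. The maximal inequality for supermartingales gives $\Pr(U\ge x)\le KNe^{-\gamma x}$, so $\mathbb E(rU-\ell)_+\le C$. For $\lambda$ close to $\gamma$, (10) gives

$$
\mathbb E\Big(\max_{\xi\in\Xi_{r-1}}Y(\xi)-\ell\Big)_+\le CN^{r-1}e^{-\lambda\ell}\le C.
$$

Thus $H_s(N)\le\ell+C$.

*Lower bound.* Let $r\geq1$, and take $r$ disjoint parts of $[1,N]$ of length $n=\lfloor N/r\rfloor$. With at most $2r$ switches, a path can collect the largest segment sum $U'\ge0$ of each part. So $H_s(N)\ge r\,\mathbb EU'$.

Take $\lambda'>\lambda>\gamma$ and $x=(\log N)/\lambda'$. By Lemma 7(a), a part contains $cN/\log N$ independent windows that each reach $x$ with probability at least $N^{-\lambda/\lambda'}$. So $\Pr(U'\ge x)\to1$, and we let $\lambda'\downarrow\gamma$.

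Under Cramér's condition, Lemma 7(b) gives $\Pr(U'<x)\le Ce^{\gamma x}/n$ for $x\geq1$. Integrating up to $\gamma^{-1}\log n$ yields $\mathbb EU'\ge\gamma^{-1}\log n-C$. ∎

**Proof of Theorem 1.** Let $\Phi_N=\mathbb E\max_\xi(Y+\delta-\beta J)(\xi)$. By (3),

$$
\sup_{\xi^*}\{R(N;\xi^*)-\beta\,\mathbb EJ(\xi^*)\}=B_N+\Lambda_1(N)+\Phi_N-\Gamma_N.\tag{11}
$$

Model 1 is an arbitrary best model, so (2) follows once we show $\Phi_N\le\Gamma_N+C$.

*Case 1: $\beta>1/(2b\gamma)$.* Choose a finite $\lambda\le\gamma$ with $2b\beta\lambda>1$. Lemma 5(a) with $\varepsilon=1$, followed by (7) with $D=1$ and $\kappa=2\lambda$, gives $\Phi_N\le C$.

*Case 2: $\beta=1$ and $2b\gamma=1$.* Put $h_t=\max\{(t/N)^{1/2},t^{-1/10}\}\le1$. For a reduced path, define the following sums over its excursions:

$$
F^\pm(\xi)=\sum_\omega\big[(Y-J)(\omega)\pm h_{t(\omega)}\pi(\omega)\big].
$$

Given any path $\xi$, apply Lemma 5(a) with $\varepsilon=1$ to its runs $I$ with labels in $\mathcal K^*$. Each incurs a charge $(\max I/N)^{1/2}\le1$. One run may end at $N$. Every other run is followed at time $t=\max I+1$ by one of two things:

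- A switch to another best model. This switch is absent from $\bar\xi$, and its cost $J_t$ covers the charge, up to a total of $\sum_t(1-J_t)_+<\infty$.
- The entry switch of an excursion of $\bar\xi$. The charge is then at most $h_t$.

At times $n$ inside an excursion $\omega$, use Lemma 5(c) and $n^{-1/5}\le h_{t(\omega)}n^{-1/10}$. Altogether,

$$
(Y+\delta-J)(\xi)\le F^+(\bar\xi)+W_1+W_3+C.
$$

Let $\xi^\circ$ maximize $F^+$ over reduced paths. Lemma 5(c) also gives $(Y+\Delta-J)(\xi^\circ)\ge F^-(\xi^\circ)-W_3$. Keeping only this path in $\Gamma_N$, we obtain

$$
\Phi_N-\Gamma_N\le C+2\,\mathbb E\sum_{\omega\text{ in }\xi^\circ}h_{t(\omega)}\pi(\omega).
$$

Each excursion of $\xi^\circ$ contributes a nonnegative amount to $F^+$, since otherwise deleting it would increase $F^+$. Therefore

$$
\pi(\omega)\le(Y-J+2\pi)(\omega)\le\log(1+A_{t(\omega)}),
$$

where $A_t$ is taken with $\kappa=\beta=1$ and $D=2$. By (6) with $\lambda=\gamma\le1/2$,

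$$
\Phi_N-\Gamma_N\le C+C\sum_{t\le N}h_t\,(t^{-1}+\rho^{N-t})\le C.
$$

*Case 3: $\beta=1$ and $a:=1-2b\gamma>0$.* Here we show that the many near-optimal paths in the mixture outweigh the estimation errors. Put $\varepsilon=N^{-a/3}$, and let $\xi^\circ$ maximize $Y-J+\varepsilon S$ over all paths. This maximum is nonnegative, so $S(\xi^\circ)\le(Y-J+2S)(\xi^\circ)$. Hence $\mathbb ES(\xi^\circ)\le CN^a$, by (7) if $\gamma>0$ and trivially if $\gamma=0$.

Write $\Psi=Y-J-\varepsilon S$. Parts (a) and (b) of Lemma 5 give

$$
\Gamma_N-\Phi_N\ge\mathbb E\Big[\log\sum_\xi e^{\Psi(\xi)}-\Psi(\xi^\circ)\Big]-CN^{2a/3}\log N.\tag{12}
$$

Fix $h>0$ and let $x=2J_N+3$. Choose one model $j$ for each distinct predictor $q_j$. The exponents $\gamma_j$ of these representatives sum to $\gamma$. Form a window of length $O(\log N)$ by concatenating one stretch from Lemma 7(a) for each representative, with $\lambda=\gamma_j+h$. Call the window *forcing* if all the corresponding events occur. By independence, this has probability at least $e^{-(\gamma+Kh)x}$. Pack $[1,N]$ with disjoint windows, and let $n_F$ count the forcing ones. Then

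$$
\mathbb En_F\ge cN^{a-2bKh}/\log N.
$$

The path $\xi^\circ$ cannot be constant on a forcing window. If it were, changing its label on the appropriate stretch would raise $Y$ by at least $x$ and lower $-J+\varepsilon S$ by at most $2J_N+2$. So each forcing window contains times $t-1,t$ with $\xi^\circ_{t-1}\ne\xi^\circ_t$. Select one such $t$ per window.

Consider replacing $\xi^\circ_t$ by $\xi^\circ_{t-1}$. This removes the switch at $t$ and creates at most one switch, at $t+1$. All $|Y_{i,t}|$ are bounded on a forcing window, and $J_{t+1}-J_t$ is bounded. So $\Psi$ decreases by at most a constant $C_0$. The selected times are at least two apart, so the effects of different replacements add up. Summing over all subsets of replacements gives

$$
\sum_\xi e^{\Psi(\xi)}\ge e^{\Psi(\xi^\circ)}(1+e^{-C_0})^{n_F}.
$$

Since $h$ is arbitrary, (12) yields $\Gamma_N-\Phi_N\ge N^{a-o(1)}$. This completes the proof of (2).

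*The remaining claims.* Part (a) follows from (3), Lemma 5(a) and Lemma 8(a).

For (b), Lemmas 5(a) and 8(c) give $\Phi_N\ge N^{1-2b\beta\gamma-o(1)}$. By Lemma 8(b) this exceeds $\Gamma_N$ by a power of $N$, and (11) applies.

For (c), the constant path gives $\Phi_N\ge-C$. Case 3 and Lemma 8(b) then show $N^{a-o(1)}\le\Gamma_N-\Phi_N\le CN^a$. Insert this in (11) and use $\Lambda_1(N)=O(\log N)$. ∎

**Proof of Theorem 2.** By Lemma 5(a), $\mathbb E\max_{S(\xi)\le s}(Y+\delta)(\xi)=H_s(N)+O(1)$. For any prior, keeping only the constant path in the mixture gives

$$
R_s(N)\le-\log p(1,\dots,1)+\Lambda_1(N)+H_s(N)+O(1).
$$

With Lemma 9, this proves (a). For fixed share, (3) gives

$$
R_s(N)=B_N+\Lambda_1(N)+H_s(N)-\Gamma_N+O(1).
$$

Part (b) follows from Lemmas 8(a) and 9. In part (c), the first three terms are $O(\log N)$ if $\gamma>0$ and $O(\sqrt N)$ if $\gamma=0$. In both cases they are negligible compared with $\Gamma_N$, whose size is given by Lemma 8(b) and (d). ∎

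### A.2 Proof of Proposition 3

Let $z=(x,x)$ with $x\sim\mathcal N(0,1)$. For $\sigma=\pm1$, let $F_\sigma$ be the single distribution $\mathcal N((0,\sigma),I_2)$, and let $L_\sigma$ be the family $\{\mathcal N((\theta,\sigma),I_2):\theta\in\mathbb R\}$. After dropping a term common to all four models, their log-densities are $\sigma x$ and $\sigma x+\theta x-\theta^2/2$. The ML estimator is $u_t=t^{-1}\sum_{i\le t}x_i$, and we set $u_0=0$.

**A Single Horizon.** Let $N=2n^4$. Let $I_0$ be the first half of $[1,N]$, and cut the second half into blocks $I_1,\dots,I_n$ of length $n^3$. The prior draws $\sigma$ uniformly and uses $F_\sigma$ on $I_0$. On each later block it uses $F_\sigma$ or $L_{-\sigma}$, according to an independent fair coin. The current model determines $\sigma$, so this prior is Markov. It is uniform on its support.

Let $X_i=\sum_{t\in I_i}x_t$ and $\sigma_i=\operatorname{sign}X_i$. For $i\ge1$, put $\chi_i=\mathbf 1\{\sigma_i\ne\sigma_0\}$ and

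$$
D_i=\sum_{t\in I_i}\big(u_{t-1}x_t-u_{t-1}^2/2\big),\qquad\tilde D_i=\sum_{t\in I_i}\big(u_Nx_t-u_N^2/2\big).
$$

Take the path with $\sigma=\sigma_0$ that uses $L_{-\sigma}$ exactly when $\chi_i=1$. With refitted parameters, its log-likelihood is $\sum_{i\ge0}|X_i|+\sum_{i\ge1}\chi_i\tilde D_i$. The best-fitting path $\xi^*$ does at least as well.

The mixture likelihood divided by $p(\xi^*)$ is

$$
\sum_\sigma e^{\sigma X_0}\prod_{i\ge1}\big(e^{\sigma X_i}+e^{-\sigma X_i+D_i}\big).
$$

The $i$-th factor is at most $e^{|X_i|+\mathbf 1\{\sigma_i\neq\sigma\}D_i}(1+e^{|D_i|-2|X_i|})$. With $W=\sum_i|D_i|$, the logarithm of the last display is therefore at most

$$
\sum_{i\ge0}|X_i|+\sum_{i\ge1}\chi_iD_i+\sum_{i\ge1}\log\big(1+e^{|D_i|-2|X_i|}\big)+\log\big(1+e^{W-2|X_0|}\big).
$$

The last two terms have bounded mean. Indeed, orthogonality of martingale differences gives $\mathbb ED_i^2\le C/n$, so $\mathbb EW^2\le Cn$. The $i$-th logarithm is at most $e^{1-2|X_i|}+D_i^2$, and $\mathbb Ee^{-2|X_i|}\le Cn^{-3/2}$. The final logarithm is at most $\log2+W^2/n+n\mathbf 1\{|X_0|\le n\}$, and $\Pr(|X_0|\le n)\le C/n$.

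The quadratic terms in all the $D_i$ and $\tilde D_i$ also have bounded total mean. Hence

$$
R(N;\xi^*)+\mathbb E\log p(\xi^*)\ge\sum_{i\ge1}\sum_{t\in I_i}\mathbb E\big[\chi_i(u_N-u_{t-1})x_t\big]-C.
$$

We have $\chi_i=(1-\sigma_0\sigma_i)/2$ and $\mathbb E[(u_N-u_{t-1})x_t]=1/N\ge0$. For $t\in I_i$, the expectation $\mathbb E[\sigma_0\sigma_ix_rx_t]$ equals $(2/\pi)n^{-7/2}$ if $r\in I_0$, and it vanishes otherwise. So the double sum is at least

$$
\frac{\sqrt n}{\pi}\sum_{N/2<t\le N}\Big(\frac1{t-1}-\frac1N\Big)\ge\frac{\log2-1/2}{\pi}\Big(\frac N2\Big)^{1/8}.
$$

**One Prior for Infinitely Many Horizons.** Choose horizons $N_j$ of this form with $N_{j-1}\le\log N_j$. On $(N_{j-1},N_j]$, use the restriction of the prior for horizon $N_j$, independently for different $j$. The resulting prior is Markov and is uniform on its support at every horizon $N_j$.

The per-example log-densities above have uniformly bounded absolute means. Altering the first $N_{j-1}$ labels therefore changes the expected comparator log-likelihood, the expected codelength and $\log p(\xi^*)$ by $O(N_{j-1})=O(\log N_j)$. The lower bound $cN_j^{1/8}$ survives for large $j$. ∎

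### A.3 Proof of Proposition 4

We drop the index $k$. Let $\hat\mu_n$ be the estimator, $D(\mu)=\mathrm{KL}(M_{\mu^*}\|M_\mu)$ and $\Sigma=\mathrm{Cov}_{M_{\mu^*}}[T]$. In an exponential family,

$$
\log\frac{M_\mu(z)}{M_{\mu^*}(z)}=\langle\eta(\mu)-\eta(\mu^*),\,T(z)-\mu^*\rangle-D(\mu).
$$

We take $g=T-\mu^*$, $u_n=\eta(\hat\mu_n)-\eta(\mu^*)$, $v_n=D(\hat\mu_n)$ and $G=1$. Then $\Lambda(N)=\sum_{n<N}\mathbb ED(\hat\mu_n)$. Near $\mu^*$, the map $\eta$ is Lipschitz and

$$
D(\mu)=\tfrac12(\mu-\mu^*)^\top\Sigma^{-1}(\mu-\mu^*)+O(|\mu-\mu^*|^3).
$$

(i) Put $e_n=\bar T_n-\mu^*$, so that $\|e_n\|_6=O(n^{-1/2})$. Compactness gives

$$
|u_n|\le C|e_n|,\qquad v_n\le C|e_n|^2,\qquad\big|v_n-\tfrac12e_n^\top\Sigma^{-1}e_n\big|\le C|e_n|^3.
$$

For Gaussian location families these hold without compactness, since $\eta$ is linear and $D$ is quadratic. The moment bounds follow, and $\mathbb Ev_n=c_k/(2n)+O(n^{-3/2})$.

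(ii) By convexity, $\mathrm{dist}(\hat\mu_n,\partial\mathcal M)\ge c/(n+1)$. Also $0\le v_n\le\langle u_n,\hat\mu_n-\mu^*\rangle$, as the right side is the symmetrized divergence. So every moment of $u_n$ and $v_n$ grows at most polynomially in $n$.

The probability that $\hat\mu_n$ leaves a fixed neighbourhood of $\mu^*$ decays faster than any power of $n$. By Cauchy–Schwarz, this event contributes negligibly to every moment. On its complement, use the local expansion, the bound $\|\hat\mu_n-\mu^*\|_6=O(n^{-1/2})$, and

$$
\mathbb E\big[(\hat\mu_n-\mu^*)^\top\Sigma^{-1}(\hat\mu_n-\mu^*)\big]=c_k/n+O(n^{-2}).
$$

The conclusions follow as in (i).

(iii) Let $\theta_n$ be the iterate. Take $u_n=\theta_n-\theta^*$, $v_n=|u_n|^2$, and let $g$ be the score at $\theta^*$. The score is centred because $\theta^*$ is interior. Taylor's theorem gives the expansion with constant $G$. It remains to show $\mathbb Ev_n^3=O(n^{-3})$, for which we use the standard moment recursion for SGD.

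Write $\eta_n=a/n$. Projection does not increase the distance to $\theta^*$, so $v_n\le v_{n-1}+\zeta_n$, where

$$
|\zeta_n|\le C\big(\eta_nv_{n-1}^{1/2}+\eta_n^2\big),\qquad\mathbb E[\zeta_n\mid\mathcal F_{n-1}]\le-2h\eta_nv_{n-1}+C\eta_n^2 .
$$

Expanding the cube and using that $v_{n-1}$ is bounded gives

$$
\mathbb E[v_n^3\mid\mathcal F_{n-1}]\le(1-6h\eta_n)v_{n-1}^3+C\big(\eta_n^2v_{n-1}^2+\eta_n^3v_{n-1}^{3/2}+\eta_n^4\big).
$$

By Young's inequality, the last term is at most $h\eta_nv_{n-1}^3+C\eta_n^4$. Since $ah\ge1$, we obtain $\mathbb Ev_n^3\le(1-5/n)\,\mathbb Ev_{n-1}^3+Cn^{-4}$. Induction gives $\mathbb Ev_n^3=O(n^{-3})$. ∎
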